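# Verify or Compute: What Verification Adds to the Lasserre Hierarchy for Stable Set and Max-CSP

Claude

*Autonomous unpublished manuscript*

**Abstract**

A relaxation hierarchy can *compute* an inequality $cx\le d$, or it can *verify* the inequality by refuting $cx\ge d+1$. Dey and Pokutta asked how much is gained by verifying. We study this question for the Lasserre hierarchy. For the stable set problem on any $n$-vertex graph and $K\ge4k$, level $K$ implies every inequality verifiable at level $k$, up to a factor $n^{O(k/K)}$. For fixed $k\ge2$ the order of the exponent is optimal up to logarithmic $K$, so one round of verification is worth $\Theta(\log n)$ levels in the worst case. Moreover, $\mathrm{poly}(t,k,1/\varepsilon)\log n$ levels simulate $t$ rounds of verification within a factor $1-\varepsilon$. For Boolean Max-CSP of fixed arity, an objective bound verified at degree $k$ can be computed at degree $O_\varepsilon(k)$, up to $\varepsilon$ times the total weight. As a consequence, sum-of-squares lower bounds for stable set carry over, with the loss above, to the formulation with an exact cardinality constraint.

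## 1 Introduction

There are two ways to obtain a bound from a cutting-plane operator. One can strengthen the relaxation and then optimize. Alternatively, one can append the negation of the bound to the constraints and ask the operator to prove infeasibility. Dey and Pokutta [4] turned the second way into a closure.

**Definition 1** ([4]). Let $\mathrm M$ be a cutting-plane operator and let $P\subseteq[0,1]^n$ be compact and convex. An inequality $cx\le d$ with integral $c,d$ is *verifiable* using $\mathrm M$ if $\mathrm M(P\cap\{cx\ge d+1\})=\emptyset$. The *verification closure* $\partial\mathrm M(P)$ is the set of points satisfying all verifiable inequalities.

They showed that $\partial\mathrm M$ is strictly stronger than $\mathrm M$ for every admissible operator. We ask by how much, when $\mathrm M$ is a level of the Lasserre hierarchy [11]. Here the question also compares the two customary forms of the sum-of-squares method: optimizing the objective, and searching for its value with the objective as a constraint.

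Polynomials are regarded as functions on $\{0,1\}^n$. We write $x_S=\prod_{v\in S}x_v$ and $|x|=\sum_vx_v$, and $\Sigma_k$ denotes the sums of squares of polynomials of degree at most $k$.

**Definition 2.** A *pseudo-expectation of order $K$* is a linear functional $\tilde E$ on the polynomials of degree at most $2K$ that is nonnegative on $\Sigma_K$ and has $\tilde E1=1$. It *satisfies $g\ge0$ to degree $k$* if $\tilde E[g\sigma]\ge0$ for all $\sigma\in\Sigma_k$. For $k<K$, it is *$k$-feasible* for $P$ if $\tilde E[\sigma x]\in\tilde E[\sigma]\cdot P$ for all $\sigma\in\Sigma_k$. Equivalently, it satisfies the linear inequalities describing $P$ to degree $k$. Level $k$ of the hierarchy is
$$\mathrm L_k(P)=\{\tilde Ex\mid \tilde E\text{ has order }k+1\text{ and is }k\text{-feasible for }P\}.$$

Since $\mathrm L_k(P)\subseteq\mathrm N_+^k(P)$ [12], limits on the strength of $\partial\mathrm L_k$ also apply to the closures $\partial\mathrm N_0,\partial\mathrm N,\partial\mathrm N_+$ of [4]. Such limits require assumptions on $P$. The next example shows this, using a covering constraint with a tiny right-hand side as in [10].

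**Example 1.** For $1\le K<m$ and small $\eta>0$, let
$$P=\{(x,y)\in[0,1]^m\times[0,1]^m\mid |y|\ge\eta,\ \ |x|+my_i\le m+K\ \ \forall i\}.$$
The assumption $|x|\ge K+1$ forces $y_i<1$ for all $i$. Hence $|x|\le K$ is verifiable using $\mathrm N_0$.

Now put mass $1/2$ on $(\mathbf 1,0)$ and spread mass $1/2$ uniformly over the integer points of $P$. Only $|y|\ge\eta$ is ever violated, and only by $\eta$. A polynomial of degree at most $K$ that vanishes on the integer points of $P$ vanishes whenever $|x|\le K$, because $K<m$. It is therefore zero. So our distribution is $K$-feasible for small $\eta$, and $\mathrm L_K(P)$ contains a point with $|x|\ge m/2$. □

The distinction also arises for structured problems. Karlin, Mathieu and Nguyen [8] point out that it decides whether the Sherali–Adams hierarchy approximates knapsack. For stable set, the two forms of sum-of-squares agree at degree two [15, Remark F.2]. At higher degree, lower bounds for the stronger form have required their own constructions. Kothari, O'Donnell and Schramm [9] gave one for random CSPs, and asked how to impose the size constraint on the planted clique solution of [1]. Pang [14] obtained such a lower bound by a new construction. We know of no earlier conversion that applies to every graph or every CSP instance. The closest simulation result is due to Mastrolilli [13], who approximates Gomory–Chvátal closures of packing problems by sums of squares.

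**Outline and contribution.** Section 2 collects standard tools.

In Section 3 we consider one round of verification for the stable set problem. For $K\ge 4k$, level $K$ lies in $n^{O(k/K)}$ times the verification closure of level $k$ (Theorem 1). Already for $k=2$, a factor $n^{\Omega(1/K)}$ is necessary for all $K$ up to a constant multiple of $\log n$ (Theorem 2).

In Section 4 we simulate $t$ rounds for the same problem, with a level polynomial in $t$ (Theorem 3).

In Section 5 we treat exact cardinality constraints (Theorem 4) and random graphs. For planted clique of size $n^{1/2-\varepsilon}$ with fixed $\varepsilon$, this gives degree $\Omega(\log n)$, where [14] has $\Omega(\log n/\log\log n)$. We then show that, up to a fixed additive error, verifying the objective of a Boolean Max-CSP of fixed arity saves at most a constant factor in the degree (Theorem 5).

## 2 General properties of pseudo-expectations.

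Throughout, $k\ge1$. Let $G$ be a graph on $[n]$, and let $N[S]$ be the set $S$ together with its neighbors. Put
$$\mathrm{FSTAB}(G)=\{x\in[0,1]^n\mid x_u+x_v\le1\text{ for all edges }uv\}.$$
We abbreviate $\mathrm M(\mathrm{FSTAB}(G))$ to $\mathrm M(G)$.

A *$G$-functional* is a pseudo-expectation with $\tilde Ex_S=0$ for all non-stable $S$. Its value on a polynomial depends only on the values of that polynomial on stable sets. A pseudo-expectation of order $k+1$ is $k$-feasible for $\mathrm{FSTAB}(G)$ exactly when it is a $G$-functional [12].

The following facts are well known; see [2] for reweighting and [8] for conditioning.

**Lemma 1.** *Let $\tilde E$ have order $K$.*

1. *We have $(\tilde Eq)^2\le\tilde Eq^2$ for $\deg q\le K$, and $0\le\tilde Ex_S\le1$ for $|S|\le K$. If $\tilde Ex_v\in\{0,1\}$, then $x_v$ can be replaced by this value under $\tilde E$. We then call $v$ fixed.*
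2. *(Reweighting) If $\sigma\in\Sigma_j$, $j<K$ and $\tilde E\sigma>0$, then $\tilde E[\sigma\,\cdot\,]/\tilde E\sigma$ has order $K-j$. Polynomials of degree at most $j$ with nonnegative coefficients lie in $\Sigma_j$.*
3. *Let $g\in\Sigma_r$ have degree at most $r$, and let $a\ge0$. Then $g^j$ and $g^j(g-a)+a^{j+1}$ lie in $\Sigma_{r(j+1)}$. If $K\ge r(j+1)$, then $\tilde Eg^j\ge(\tilde Eg)^j$.*
4. *(Conditioning) Let $\tilde E$ be a $G$-functional, and suppose that stable subsets of $H\subseteq[n]$ have at most $m<K$ elements. Then the truncation of $\tilde E$ to order $K-m$ is a convex combination of $G$-functionals in which all of $H$ is fixed.*

*Proof.* Parts 1 and 2 follow from Cauchy–Schwarz and the fact that $0/1$-valued polynomials are their own squares.

For part 3, a univariate polynomial that is nonnegative on $[0,\infty)$ equals $s_0(z)+zs_1(z)$, where $s_0,s_1$ are sums of squares and neither term has larger degree. Apply this to $z^j$, to $z^j(z-a)+a^{j+1}$, and to $z^j-a^j-ja^{j-1}(z-a)$ with $a=\tilde Eg$.

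For part 4, the indicator that a stable set meets $H$ exactly in $B$ agrees on stable sets with a polynomial $e_B$ of degree at most $m$. There $\sum_Be_B^2=1$. Reweight by the $e_B^2$; those of mass zero contribute nothing by Cauchy–Schwarz. □

**Lemma 2.** *For all $r,b\ge1$ there are numbers $\lambda_A$, indexed by the sets $A\subseteq[r]$ with $|A|\le b$, such that*
$$\sum_{A\supseteq B}\lambda_A=1\quad\text{whenever }|B|\le b,\qquad\sum_A|\lambda_A|\le\sum_{i\le b}\binom ri2^i .$$

*Proof.* Take $\lambda_A=\sum_{A'\supseteq A,\ |A'|\le b}(-1)^{|A'\setminus A|}$. □

For a stable set $B$ and $W\subseteq[n]\setminus N[B]$, the *planting map* $\varphi_{B,W}$ sets the coordinates in $B$ to $1$, keeps those in $W$, and sets the others to $0$. The *image* of $\tilde E$ under such a map $\varphi$ is $q\mapsto\tilde E[q\circ\varphi]$. Images of $G$-functionals are $G$-functionals of the same order.

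## 3 Strength of one round of verification.

Section 3.1 proves the simulation.

**Theorem 1.** *For every graph $G$ on $n$ vertices and all $K\ge4k$,*
$$\mathrm L_K(G)\subseteq(6n)^{61k/K}\cdot\partial\mathrm L_k(G).$$

Section 3.2 shows that its dependence on $n$ and $K$ is sharp.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. If $1\le K\le c\log_2n$, then some graph $G$ on at most $n$ vertices has an inequality $|x|\le d$, $d\ge1$, that is verifiable using $\mathrm L_2$, while $\max\{|x|:x\in\mathrm L_K(G)\}\ge n^{c/K}d$.*

Thus, for fixed $k\ge2$ and fixed $\rho>1$, the least $K$ with $\mathrm L_K(G)\subseteq\rho\cdot\partial\mathrm L_k(G)$ for all graphs on at most $n$ vertices is $\Theta(\log n)$.

### 3.1 Turning an expected value into a constraint

**Proposition 3.** *Let $1\le j\le n$, let $\tilde E$ be a $G$-functional of order $K\ge2j+2k$, let $w\ge0$, and put $\nu=\tilde E[wx]$. Then some $G$-functional of order $K-2j$ satisfies $wx\ge(6n)^{-15k/j}\nu$ to degree $k$.*

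Reweighting by a power of $wx$ makes low values rare, but a multiplier $q^2$ may concentrate on that rare part. We prevent this in two steps. A form of dependent random choice [5] finds a vertex set in which every small stable set is compatible with a large value. Planting all these small sets then gives every multiplier substantial mass.

*Proof.* Assume $\nu>0$. Put
$$\rho=(6n)^{5k/j},\qquad b=\nu/\rho,\qquad a=b/\rho,\qquad\tau=a/\rho .$$
Let $\mathcal S$ be the family of stable sets of size at most $k$, and let $g_S=\sum_{v\notin N[S]}w_vx_v$.

*Step 1: choosing a vertex set.* For a tuple $T\in[n]^j$, let $w_T$ and $x_T$ be the products over its entries. Call $T$ *bad for* $S\in\mathcal S$ if $T$ avoids $N[S]$ and $\tilde E[x_Tg_S^j]\le b^j\tilde Ex_T$. Let $h_S$ be the sum of $w_Tx_T$ over the tuples bad for $S$.

The sum of $w_Tx_T$ over all tuples avoiding $N[S]$ is $g_S^j$. So $h_S(g_S^j-h_S)$ has nonnegative coefficients and degree at most $2j$, and
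$$(\tilde Eh_S)^2\le\tilde Eh_S^2\le\tilde E[h_Sg_S^j]\le b^j\,\tilde Eh_S .$$
Hence $\tilde Eh_S\le b^j$. If every tuple were bad for some $S$, we would obtain
$$\nu^j\le\tilde E(wx)^j\le\sum_S\tilde Eh_S\le(n+1)^kb^j<\nu^j .$$
Fix a tuple $T$ that is bad for no $S$, and let $U=[n]\setminus N[T]$. Then
$$\tilde E[x_Tg_S^j]>b^j\,\tilde Ex_T\qquad\text{for all }S\in\mathcal S\text{ with }S\subseteq U.\tag{1}$$

*Step 2: planting.* For each such $S$, let $\tilde E_S$ be $\tilde E$ reweighted by $x_Tg_S^j$. For $B\subseteq S$, let $\tilde E_{S,B}$ be the image of $\tilde E_S$ under $\varphi_{B,[n]\setminus N[S]}$. Let $\tilde E^*$ be the average of all the $\tilde E_{S,B}$, of which there are at most $(2n+1)^k$. It is a $G$-functional of order $K-2j$ in which $T$ is fixed to $1$ and its neighbors are fixed to $0$.

We claim that $\tilde E^*[(wx-\tau)q^2]\ge0$ whenever $\deg q\le k$. We may assume $q=\sum_Aq_Ax_A$, where $A$ ranges over the members of $\mathcal S$ inside $U$. We may also assume $\sum_A|q_A|=1$.

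Consider one pair $(S,B)$ with its planting map $\varphi$. We have $w\varphi(x)=w(B)+g_S$ and $\tilde E[x_T(q\circ\varphi)^2]\le\tilde Ex_T$. By Lemma 1(3),
$$\tilde E\big[x_Tg_S^j(g_S-a)(q\circ\varphi)^2\big]\ge-a^{j+1}\tilde Ex_T .$$
Together with (1), this gives
$$\tilde E_{S,B}[(wx-\tau)q^2]\ge(a-\tau)\,\tilde E_{S,B}\,q^2-a\rho^{-j}.\tag{2}$$

It remains to find one pair for which $\tilde E_{S,B}\,q^2$ is large. Choose $S$ maximizing $|q_S|(3n)^{|S|}$. Then $1=\sum_A|q_A|\le\frac32(3n)^k|q_S|$, and $\sum_{A\supsetneq S}|q_A|\le|q_S|/2$. Inclusion–exclusion yields
$$\sum_{B\subseteq S}(-1)^{|S\setminus B|}\,\tilde E_{S,B}\,q=\sum_{A\supseteq S}q_A\,\tilde E_S\,x_{A\setminus S}.$$
The right side has absolute value at least $|q_S|/2$. So for some $B$,
$$\tilde E_{S,B}\,q^2\ge\big(2^{-k-1}|q_S|\big)^2\ge\frac1{9(6n)^{2k}} .$$
Since $j\le n$, we have $1-1/\rho\ge1/(2n)$. Thus the sum of (2) over all pairs is at least
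$$a\left(\frac1{18n(6n)^{2k}}-\frac{(2n+1)^k}{(6n)^{5k}}\right)\ge0. \qquad\square$$

*Proof of Theorem 1.* Let $cx\le d$ be verifiable, let $w$ be the positive part of $c$, and let $\tilde E$ be a $G$-functional of order $K+1$. The inequality $wx\le d$ holds on stable sets. It suffices to bound $\nu=\tilde E[wx]$.

If $\min\{d,n\}\le K$, conditioning on the support of $w$ gives $\nu\le d$. Otherwise apply Proposition 3 with $j=\lfloor(K+1)/2\rfloor-k\ge K/4$, and take the image under $\varphi_{\emptyset,\operatorname{supp}w}$. The result is $k$-feasible for
$$\mathrm{FSTAB}(G)\cap\{cx\ge(6n)^{-60k/K}\nu\}.$$
Verifiability gives $(6n)^{-60k/K}\nu<d+1\le(6n)^{k/K}d$. □

### 3.2 A matching family of graphs

In the following graphs the vertices are divided into $R$ cliques, called slots, and also into $C\ll R$ classes. Two vertices of one class may be non-adjacent, but together they exclude all but $C$ slots. Verification detects this and discards all such pairs at once.

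Fix $\kappa,u\ge1$, and put $m=\kappa u$ and $r=16m$. Split the set $[r]$ of *rows* into $u$ blocks of size $16\kappa$. There are $R=(16\kappa)^u2^{8r}$ *slots* and $C=2^{-u}R$ *classes*, so that $2^{8r}\le C\le R\le2^{9r}$. Each slot $s$ receives a set $I(s)$ consisting of one row from each block, and all such sets are used equally often.

Let $\mathbb F$ be the field with $2^{40}$ elements. We choose two families of vectors.

- **(P1)** For each slot $s$, a vector $z_s\in\mathbb F^r$, such that any two agree in at most $r/4$ rows. A greedy choice works, since each vector excludes at most $2^{31r}$ of the $2^{40r}$ candidates.
- **(P2)** For each class $j$ and row $i$, a vector $h_{j,i}\in\mathbb F^{10\kappa}$, such that for any set $J$ of at most $2\kappa$ classes, $(h_{j,i})_{j\in J}$ is linearly dependent for fewer than $m$ rows $i$. A random choice fails with probability at most $C^{2\kappa}2^r|\mathbb F|^{-8\kappa m}\le2^{r-2\kappa r}<1$.

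A vertex of $G$ is a tuple $(s,j,a,\eta)$. Here $s$ is a slot, $j$ is a class, $a\in\mathbb F^r$, and $\eta\in(\mathbb F^{10\kappa})^{I(s)}$ satisfies $h_{j,i}\cdot\eta_i=a_i$ for all $i\in I(s)$. There are at most $2^{83r}=2^{1328\kappa u}$ vertices. Distinct vertices $(s,j,a,\eta)$ and $(s',j',a',\eta')$ are adjacent if one of the following holds:

- $s=s'$;
- $h_{j',i}\cdot\eta_i\ne a'_i$ for some $i\in I(s)$, or the same with the two vertices exchanged;
- $j=j'$, and $a,a'$ agree in more than $r/2$ rows.

**Lemma 4.** *The inequality $|x|\le C$ is verifiable using $\mathrm L_2$.*

*Proof.* Suppose a $G$-functional of order $3$ satisfies $|x|\ge C+1$ to degree $2$. Take distinct non-adjacent vertices $v,v'$ of one class. Their vectors $a,a'$ agree on a set $A$ of at most $r/2$ rows. Every slot $s$ used by a stable set containing $v$ and $v'$ has $I(s)\subseteq A$. By the AM–GM inequality, there are at most $2^{-u}R=C$ such slots.

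For the vertex set $X$ of a slot, $x_vx_{v'}(1-x(X))$ equals its square on stable sets. Therefore
$$(C+1)\,\tilde E[x_vx_{v'}]\le\tilde E[x_vx_{v'}|x|]\le C\,\tilde E[x_vx_{v'}],$$
and $\tilde E[x_vx_{v'}]=0$. For the vertex set $Y$ of a class, it follows that $1-\tilde Ex(Y)=\tilde E(1-x(Y))^2\ge0$. Hence $\tilde E|x|\le C$, a contradiction. □

We will use a distribution that goes back to Shearer [17].

**Lemma 5.** *Suppose a graph has vertex weights $\omega_v\ge0$ with $\omega(N[v])\le1/4$ for all $v$. Then there is a random stable set $Z$ with $\Pr[S\subseteq Z]=\prod_{v\in S}\omega_v$ for every stable $S$.*

*Proof.* Write $\omega_S$ for this product, and let $\Psi(A)=\sum(-1)^{|S|}\omega_S$, summed over stable $S\subseteq A$. For $v\in A$ we have $\Psi(A)=\Psi(A-v)-\omega_v\Psi(A\setminus N[v])$. We claim that $\Psi(A)\ge(1-2\omega_v)\Psi(A-v)>0$. Indeed, induction on $|A|$ gives $\Psi(A-v)\ge\frac12\Psi(A\setminus N[v])$, which implies the claim. Now put $\Pr[Z=S]=\omega_S\Psi(\overline{N[S]})$, where the bar denotes the complement, and apply Möbius inversion. □

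**Proposition 6.** *The maximum $\theta$ of $\tilde E|x|$ over $G$-functionals of order $\kappa$ is at least $0.9R$.*

*Proof.* The uniform distribution on stable sets has a positive definite moment matrix, indexed by stable sets of size at most $\kappa$. By semidefinite duality, there is a vector-valued polynomial $q=\sum_Sq_Sx_S$ of degree at most $\kappa$ with
$$\theta-|x|=\|q(x)\|^2\quad\text{on stable sets.}\tag{3}$$
In particular, $\|q\|^2\le\theta$ on stable sets. We apply to (3) a linear functional of value $R$, and use this bound to show that it is almost nonnegative on $\|q\|^2$.

*Step 1: Fourier expansion.* Let $\Gamma=(\mathbb F^{10\kappa})^r$. For $\gamma\in\Gamma$, and $e\in\mathbb F^r$ vanishing on $I(s)$, define the vertex
$$v_\gamma(s,j,e)=\big(s,\ j,\ (h_{j,i}\cdot\gamma_i+e_i)_{i\in[r]},\ \gamma|_{I(s)}\big).$$
The translation $v_0(s,j,e)\mapsto v_\gamma(s,j,e)$ maps stable sets to stable sets.

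A *matching* $\mu$ is a set of at most $\kappa$ pairs $(s,j)$ with distinct slots and distinct classes. Let $J(\mu)$ be its set of classes and $I(\mu)$ the union of its sets $I(s)$. Note that $|I(\mu)|\le m$. For vectors $e=(e_j)_{j\in J(\mu)}$ vanishing on $I(\mu)$, let $q_\mu(\gamma,e)$ be the coefficient in $q$ of the set $\{v_\gamma(s,j,e_j):(s,j)\in\mu\}$.

This coefficient is a function of $\gamma|_{I(\mu)}$ and of the elements $h_{j,i}\cdot\gamma_i+e_{j,i}$ with $j\in J(\mu)$ and $i\notin I(\mu)$. Expanding it with the character $\chi(z)=(-1)^{\operatorname{Tr}z}$ gives
$$q_\mu(\gamma,e)=\sum_{\xi\in\Gamma}\chi(\xi\cdot\gamma)\,q_{\mu,\xi}(e).$$
Each $q_{\mu,\xi}$ is a combination of functions $\chi(\sum_jy_j\cdot e_j)$, where the vectors $y_j\in\mathbb F^r$ vanish on $I(\mu)$ and
$$\xi_i=\sum_{j\in J(\mu)}y_{j,i}h_{j,i}\qquad\text{for all }i\notin I(\mu).$$
Call any $(\mu,y)$ with these properties a *representation* of $\xi$. Let $H(\xi)$ be the set of classes that belong to $J(\mu)$ in every representation of $\xi$. Then every representation satisfies
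$$|\operatorname{supp}y_j|\le2m\qquad\text{for }j\in J(\mu)\setminus H(\xi).\tag{4}$$
To see this, take a representation $(\mu',y')$ that omits $j$. Each row in $\operatorname{supp}y_j\setminus I(\mu')$ gives a linear dependence among the classes of $J(\mu)\cup J(\mu')$. By (P2) there are fewer than $m$ such rows.

*Step 2: the functional.* Put $p=1/C$. If the vertices of $S$ have distinct slots and distinct classes, let $\Lambda(x_S)$ be $p^{|S|}$ times the probability, for uniform $\gamma$, that all of them have the form $v_\gamma(s,j,0)$. Otherwise let $\Lambda(x_S)=0$. Then $\Lambda$ vanishes on non-stable sets, $\Lambda(1)=1$ and $\Lambda(|x|)=R$.

Call two matchings *compatible* if they never give one slot two different classes. Their *collision set* consists of the classes to which they give two different slots. For a set $D$ of classes, define
$$W_D=\sum_{\xi:\,H(\xi)\cap D=\emptyset}\ \sum_{\mu,\mu'}p^{|\mu\cup\mu'|}\,\langle q_{\mu,\xi}(0),q_{\mu',\xi}(0)\rangle,$$
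where the inner sum is over compatible pairs with collision set $D$. By (3) and Parseval's identity, $W_\emptyset=\Lambda(\|q\|^2)=\theta-R$.

Let $\pi$ be a uniformly random map from slots to classes. It contains $\mu\cup\mu'$ with probability $p^{|\mu\cup\mu'|}$ if the pair is compatible, and never otherwise. If $q_{\mu,\xi}$ and $q_{\mu',\xi}$ are nonzero, then both matchings cover $H(\xi)$. Their collision set then avoids $H(\xi)$ exactly when they induce the same assignment $\psi$ of slots to $H(\xi)$. Hence
$$\sum_DW_D=\sum_{\xi}\sum_\psi\mathbb E_\pi\Big\|\sum_{\psi\subseteq\mu\subseteq\pi}q_{\mu,\xi}(0)\Big\|^2\ge0.\tag{5}$$

*Step 3: the collision terms.* We claim that for $\ell=|D|\ge1$,
$$|W_D|\le\theta\,(216^r/C^2)^\ell.\tag{6}$$
We may assume $\ell\le\kappa$, since otherwise $W_D=0$.

Let $X$ be a stable set of vertices of the form $v_0(s,j,e)$. Evaluate $q$ on the translates of $X$, and let $Q(X)$ list the Fourier coefficients of this function of $\gamma$ at those $\xi$ with $H(\xi)\cap D=\emptyset$. Then $\|Q(X)\|^2\le\theta$. Moreover, $Q$ is a polynomial of degree at most $\kappa$. Its coefficient at $\{v_0(s,j,e_j):(s,j)\in\mu\}$ is $Q_\mu(e)=(q_{\mu,\xi}(e))_\xi$.

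Fix row sets $I$ and $A_j^+,A_j^-$ for $j\in D$, each of size at most $2m$. Choose independent uniform vectors $g_j^\pm\in\mathbb F^r$. Let $e^\pm_{s,j}$ be $z_s+g_j^\pm$ with the rows in $I\cup A_j^\pm$ set to zero. Given parameters $\alpha,\beta_j^\pm\in[0,1]$, create the following *tokens* for each slot $s$ with $I(s)\subseteq I$:

- for $j\notin D$, an ordinary token of weight $\alpha/(16R)$, standing for $v_0(s,j,0)$;
- for $j\in D$ and each sign, a signed token of weight $\beta_j^\pm/(16\ell)$, standing for $v_0(s,j,e_{s,j}^\pm)$.

Two tokens conflict if they have the same slot, or if both are ordinary and have the same class. Closed neighborhoods have weight at most $\frac1{16}+\frac1{16}+\frac18$. So Lemma 5 gives a random conflict-free set $Z$ of tokens, which we take independent of the $g_j^\pm$.

Let $X^+$ consist of the vertices of the ordinary and positive tokens in $Z$, and define $X^-$ likewise. Both sets are stable in $G$. Their slots are distinct, all their vectors $e$ vanish on $I$, and by (P1) two vertices of one class agree in at most $r/4+4m=r/2$ rows. Thus
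$$\Phi(\alpha,\beta)=\mathbb E\,\langle Q(X^+),Q(X^-)\rangle$$
satisfies $|\Phi|\le\theta$ on the unit box. It is a polynomial of degree at most $2\kappa$ in $\alpha$, and at most $\kappa$ in each $\beta_j^\pm$.

Take the coefficient of $\prod_{j\in D}\beta_j^+\beta_j^-$ in $\Phi$. Evaluate it at $\alpha=2^{u+4}$, where ordinary tokens have weight $p$, and multiply by $(16\ell p)^{2\ell}$. Expanding $Q$ into monomials shows that the result is
$$W(I,A)=\sum_{\mu,\mu'}p^{|\mu\cup\mu'|}\,\big\langle\mathbb E\,Q_\mu(e^+),\ \mathbb E\,Q_{\mu'}(e^-)\big\rangle .$$
The sum is over compatible pairs with collision set $D$ and $I(\mu)\cup I(\mu')\subseteq I$. Here $e_j^\pm=0$ for $j\notin D$. For $j\in D$, the $e_j^\pm$ are independent and uniform among the vectors vanishing on $I\cup A_j^\pm$.

A polynomial $f$ of degree at most $b$ with $|f|\le1$ on $[0,1]$ satisfies $|f'(0)|\le2b^2$, and $|f(\alpha)|\le(4\alpha)^b$ for $\alpha\ge1$. These are the inequalities of Markov and Chebyshev [16]. Applying them one variable at a time gives
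$$|W(I,A)|\le\theta\,(16\ell p)^{2\ell}(2\kappa^2)^{2\ell}\,2^{2\kappa(u+6)}\le\theta\,p^{2\ell}\,2^{r(2\ell+1)} .$$

A character $\chi(\sum_jy_j\cdot e_j^\pm)$ has mean $1$ if $\operatorname{supp}y_j\setminus I\subseteq A_j^\pm$ for all $j\in D$, and mean $0$ otherwise. By (4), these supports have size at most $2m$. The same bound holds for $I(\mu)\cup I(\mu')$. Lemma 2 with $b=2m$ therefore gives
$$W_D=\sum_{I,A}\lambda_I\prod_{j\in D}\lambda_{A_j^+}\lambda_{A_j^-}\ W(I,A).$$
Since $\sum|\lambda_A|\le3^r$, we obtain $|W_D|\le\theta p^{2\ell}6^{r(2\ell+1)}$, which implies (6).

There are at most $C^\ell$ sets $D$ of size $\ell$. As $C\ge256^r$ and $r\ge16$, (5) and (6) give
$$\theta-R\ge-\theta\sum_{\ell\ge1}(216/256)^{r\ell}\ge-\theta/9. \qquad\square$$

*Proof of Theorem 2.* Let $c=1/10624$, $\kappa=K+1$ and $u=\lfloor\log_2n/(2656K)\rfloor\ge1$. The graph has at most $n$ vertices. Take $d=C$. By Lemma 4 and Proposition 6, the ratio is at least $0.9\cdot2^u\ge2^{u/2}\ge n^{c/K}$. □

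## 4 Several rounds of verification.

In later rounds the verifier may multiply all earlier cuts by squares, so Theorem 1 cannot simply be iterated. The cost of the simulation is nevertheless polynomial in the number of rounds.

**Theorem 3.** *For $n\ge2$, $k,t\ge1$ and $0<\varepsilon<1$, there is a level*
$$K=O\!\left(\frac{t^2k\log n}{\varepsilon}+\frac{t^5k^2}{\varepsilon^4}\right)$$
*such that $(1-\varepsilon)\,\mathrm L_K(G)\subseteq(\partial\mathrm L_k)^t(G)$ for every graph $G$ on $n$ vertices.*

Call a nonempty compact convex set $P\subseteq[0,1]^n$ *invariant* if every planting map of $G$ sends $P$ into itself. An invariant set is down-closed and contains all stable sets. Clearly $\mathrm{FSTAB}(G)$ is invariant.

**Lemma 7.** *If $P$ is invariant, so is $\partial\mathrm L_k(P)$.*

*Proof.* The closure is convex and closed, lies in the cube and contains $0$. Let $cx\le d$ be verifiable and let $\varphi$ be a planting map. A $k$-feasible functional for $P\cap\{c\varphi(x)\ge d+1\}$ would have an image that is $k$-feasible for $P\cap\{cx\ge d+1\}$. So $c\varphi(x)\le d$ is verifiable too. □

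We will satisfy the earlier cuts by discarding vertices at random. For $0<p<1$, let $\mathrm T_p\tilde E$ be the functional $x_S\mapsto p^{|S|}\tilde Ex_S$. It is the average of the images of $\tilde E$ under $x\mapsto(\zeta_vx_v)_v$, where the $\zeta_v$ are independent bits of mean $p$.

Fix $0<\delta<1/6$, and put $m=\lceil2k/\delta^2\rceil$.

**Lemma 8.** *For every $q$ of degree at most $k$ there is $\sigma\in\Sigma_k$ such that, for all $\tilde E$ of order above $k$ and all $c\ge0$, we have $\mathrm T_p\tilde E[q^2]=\tilde E\sigma$ and*
$$\big|\mathrm T_p\tilde E[(cx)q^2]-p\,\tilde E[(cx)\sigma]\big|\le\delta p\,\tilde E[(cx)\sigma]+\delta m\|c\|_\infty\tilde E\sigma .$$

*Proof.* Expand $\hat q=q((\zeta_vx_v)_v)$ in the orthonormal basis $\prod_{v\in A}(\zeta_v-p)/\sqrt{p(1-p)}$. The coefficients $r_A(x)$ have degree at most $k$, are divisible by $x_A$, and vanish for $|A|>k$.

Put $\sigma=\sum_Ar_A^2$ and $\sigma_v=\sum_{A\ni v}r_A^2$. Then $\mathbb E_\zeta\hat q^2=\sigma$, $x_v\sigma_v=\sigma_v$ and $k\sigma-\sum_v\sigma_v\in\Sigma_k$. Also
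$$\mathbb E_\zeta[\zeta_v\hat q^2]=\sum_{A\not\ni v}\big(\sqrt p\,r_A+\sqrt{1-p}\;r_{A+v}\big)^2 .$$
Since $\delta a^2\pm2ab+b^2/\delta$ is a square, both polynomials
$$\delta p\,\sigma+\tfrac2\delta\sigma_v\pm\big(\mathbb E_\zeta[\zeta_v\hat q^2]-p\sigma\big)$$
lie in $\Sigma_k$. Multiply by $c_vx_v$, sum over $v$, apply $\tilde E$, and use $2k/\delta\le\delta m$. □

For $0<p\le1$, say that $P$ has *property $(K,p)$* if $p\,\tilde Ex\in P$ for every $G$-functional of order $K$.

**Lemma 9.** *Let $P$ be invariant with property $(K,p)$, and put $p'=(1-2\delta)p$. If $\tilde E$ is a $G$-functional of order $K+k+m^2$, then $\mathrm T_{p'}\tilde E$ is $k$-feasible for $P$.*

*Proof.* As $P$ is down-closed, it suffices to check valid inequalities $cx\le d$ with $c\ge0$. We decompose $\tilde E$ by repeated conditioning.

Start with $B=\emptyset$ and $W=[n]$. At each stage put
$$d_B=d-c(B)\ge0,\qquad H=\{v\in W:c_v>d_B/m\}.$$
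Stop if $H=\emptyset$ or $|B|\ge m$. Otherwise condition on $H$, add to $B$ the vertices of $H$ fixed to $1$, and delete $H\cup N[B]$ from $W$.

Because $cx\le d$ holds on stable sets, stable subsets of $H$ have at most $m$ elements. A step that does not enlarge $B$ is the last one. So there are at most $m$ steps, and each final component has order at least $K+k$. It is enough to treat one component, which we again call $\tilde E$.

In this component, $B$ is fixed to $1$ and all vertices outside $B\cup W$ are fixed to $0$. Let $\gamma=\max_{v\in W}c_v$, with $\gamma=0$ if $W$ is empty. By construction $c_v\ge\gamma$ on $B$. The stopping rule gives
$$\gamma|B|+d_B\ge\gamma m.\tag{7}$$

Take $q$ and its $\sigma$ from Lemma 8 at rate $p'$, and let $c_W$ be the restriction of $c$ to $W$. By invariance, $c_Wx\le d_B$ is valid for $P$. Property $(K,p)$, applied after reweighting by $\sigma$, gives $p\,\tilde E[(c_Wx)\sigma]\le d_B\tilde E\sigma$. This is trivial if $\tilde E\sigma=0$.

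Apply Lemma 8 to $\gamma\mathbf 1_B+c_W$, and use $x_v\le1$ for the remaining weight on $B$. Since $(1+\delta)p'\le(1-\delta)p$, we get
$$\mathrm T_{p'}\tilde E[(cx)q^2]\le\Big(c(B)-\gamma|B|+(1-\delta)(\gamma|B|+d_B)+\delta m\gamma\Big)\tilde E\sigma .$$
By (7), the right side is at most $d\,\tilde E\sigma=d\,\mathrm T_{p'}\tilde E[q^2]$. □

**Proposition 10.** *Let $P$ be invariant with property $(K,p)$, and let $j=\lceil15k\ln(6n)/\delta\rceil$. Then $\partial\mathrm L_k(P)$ has property $(K+k+m^2+m+2j,\ (1-6\delta)p)$.*

*Proof.* Let $cx\le d$ be verifiable for $P$, with positive part $w$. Let $\tilde E$ be a $G$-functional of the stated order, and put $\nu=\tilde E[wx]$. If $d\le m$ or $j>n$, conditioning on the support of $w$ gives $\nu\le d$. So assume that neither holds.

Condition on $\{v:w_v>d/m\}$, and keep a component with $\tilde E[wx]\ge\nu$. Let $B$ consist of the vertices of this set that are fixed to $1$. Put
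$$W=\{v\notin N[B]:0<w_v\le d/m\},\qquad\nu'=\tilde E[w_Wx]\ge\nu-w(B).$$

Proposition 3 gives a $G$-functional $\tilde E'$ of order $K+k+m^2$ that satisfies $w_Wx\ge(1-\delta)\nu'$ to degree $k$. By Lemma 9, $\mathrm T_{p'}\tilde E'$ is $k$-feasible for $P$. By Lemma 8, it satisfies $w_Wx\ge(1-2\delta)^2p\nu'-\delta d$ to degree $k$. Its image under $\varphi_{B,W}$ is therefore $k$-feasible for
$$P\cap\{cx\ge(1-2\delta)^2p\nu-\delta d\}.$$
Verifiability gives $(1-2\delta)^2p\nu-\delta d<d+1\le(1+\delta)d$. Hence $(1-6\delta)p\nu\le d$. □

*Proof of Theorem 3.* The set $\mathrm{FSTAB}(G)$ has property $(2,1)$. Apply Lemma 7 and Proposition 10 $t$ times, with $\delta=\varepsilon/(6t)$. □

## 5 Hard constraints for structured problems.

### 5.1 Exact cardinality and random graphs

A pseudo-expectation of order $k$ *satisfies $|x|=\omega$* if $\tilde E[(|x|-\omega)q]=0$ whenever $\deg q<2k$.

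**Theorem 4.** *Let $G$ have $n$ vertices, let $8k\le K\le n$, and let $\nu=\max\{|x|:x\in\mathrm L_K(G)\}$. If*
$$2k\le\omega\le(6n)^{-120k/K}\nu-k,$$
*then some $G$-functional of order $k$ satisfies $|x|=\omega$.*

*Proof.* Write $s=|x|$, and let $z^{\underline i}$ denote the falling factorial. Apply Proposition 3 with $2k$ in place of $k$ and $j=\lfloor(K+1)/2\rfloor-2k\ge K/4$. We obtain a $G$-functional $\tilde E$ of order $4k$ that satisfies $s\ge\omega+k$ to degree $2k$.

We formally pass to a random $\omega$-subset, using the knapsack moments of Grigoriev [6]. For $|S|=i\le2k$, define
$$\Lambda(x_S)=\omega^{\underline i}\ \tilde E\big[x_S\,(s-i)^{\underline{2k-i}}\big].$$
This vanishes on non-stable sets. The identity $\sum_{v\notin S}x_{S+v}=(s-i)x_S$ gives $\Lambda((s-\omega)x_S)=0$ for $i<2k$. Modulo these relations, a polynomial $q$ of degree at most $k$ may be taken homogeneous of degree $k$ when computing $\Lambda(q^2)$.

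For $0\le b\le k$, Vandermonde's identity gives
$$\omega^{\underline{2k-b}}\,(s-2k+b)^{\underline b}=\sum_{l\le b}\binom bl\,\omega^{\underline{2k-l}}\,(s-\omega)^{\underline l}.$$
Apply this with $b=|S\cap S'|$ to each pair of monomials of $q$. We obtain
$$\Lambda(q^2)=\sum_{l\le k}\omega^{\underline{2k-l}}\sum_{|A|=l}\tilde E\Big[(s-\omega)^{\underline l}\Big(\sum_{S\supseteq A}q_Sx_S\Big)^2\Big].$$
Each $(s-\omega)^{\underline l}$ is a polynomial in $s-\omega-k$ with nonnegative coefficients, so $\Lambda(q^2)\ge0$. In the same way, $\Lambda(1)=\tilde E\,s^{\underline{2k}}>0$. Normalize $\Lambda$. □

We combine this with two known bounds, each holding with high probability.

- For every $\varepsilon>0$, the graph $G(n,1/2)$ has a $G$-functional of order $\Omega_\varepsilon(\log n)$ with $\tilde E|x|\ge n^{1/2-\varepsilon}$ [1].
- For $\log^2n\le\Delta\le\sqrt n$, the graph $G(n,\Delta/n)$ has one of order $K$ with $\tilde E|x|=\Omega(n/(K^{c_0}\sqrt\Delta\log n))$, where $c_0$ is absolute [7, Theorem 1.4].

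**Corollary 1.** *There is an absolute constant $c_1$ such that each of the following holds with high probability.*

1. *For fixed $0<\varepsilon<1/2$, the graph $G(n,1/2)$ has a $G$-functional of order $\Omega_\varepsilon(\log n)$ that satisfies $|x|=\lfloor n^{1/2-\varepsilon}\rfloor$.*
2. *Let $\log^2n\le\Delta\le\sqrt n$ and $2k\le\omega\le n/(\sqrt\Delta\,(k\log n)^{c_1})$. Then $G=G(n,\Delta/n)$ has a $G$-functional of order $k$ that satisfies $|x|=\omega$.*
3. *For $\Delta$ in the same range and $k,t\ge1$, the set $(\partial\mathrm L_k)^t(G(n,\Delta/n))$ contains a point with $|x|\ge n/(\sqrt\Delta\,(kt\log n)^{c_1})$.*

*Proof.* For part 1, use [1] with $\varepsilon/2$, and Theorem 4 with $k=\lfloor\varepsilon K/500\rfloor$. For part 2, use [7] and Theorem 4 with $K=\lceil k\log n\rceil$. For part 3, use [7] and Theorem 3 with $\varepsilon=1/2$. □

The stability number of $G(n,\Delta/n)$ is $O(n\log\Delta/\Delta)$ with high probability. So for $\Delta=\sqrt n$, a polynomial integrality gap survives $n^{\Omega(1)}$ rounds of verification with a black box of level $n^{\Omega(1)}$.

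### 5.2 Constraint satisfaction problems

A *Max-CSP instance of arity $r$* is a function $f=\sum_iw_if_i$ on $\{0,1\}^n$. The weights are nonnegative and sum to $1$. Each $f_i$ takes values in $[0,1]$ and depends on at most $r$ variables. As there are no hard constraints, we can plant parts of an arbitrary pseudo-expectation. This removes the dependence on $n$.

**Theorem 5.** *For $k,r\ge1$ and $0<\varepsilon<1$, there is $K=O\big(\frac{rk}\varepsilon\log\frac{2r}\varepsilon\big)$ with the following property. Let $f$ be a Max-CSP instance of arity $r$, and let $\tilde E$ have order $K$. Then some pseudo-expectation of order $k+r$ satisfies $f\ge\tilde Ef-\varepsilon$ to degree $k$.*

*Proof.* Put $\nu=\tilde Ef$, $\tau=\nu-\varepsilon$ and $\delta=\varepsilon/(16k)$. We may assume $\tau>0$.

The *load* of a variable is the total weight of the $f_i$ that depend on it. At most $r/\delta$ variables have load above $\delta$. Condition on them, using Lemma 1(4) for the edgeless graph. Keep a component with $\tilde Ef\ge\nu$, and substitute the fixed values into $f$. Partition the remaining variables into $b=\lfloor r/\delta\rfloor+1$ blocks, possibly empty, each of total load at most $2\delta$.

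Let $\mathcal P$ be the compact convex set of pseudo-expectations of order $k+r$ in the remaining variables. Suppose that none satisfies $f\ge\tau$ to degree $k$. Apply the minimax theorem to $\mathcal P$ and the positive semidefinite Gram matrices of trace one. It gives $\sigma\in\Sigma_k$ with
$$\tilde E'[(f-\tau)\sigma]<0\qquad\text{for all }\tilde E'\in\mathcal P.\tag{8}$$
Let $\tilde E_1\in\mathcal P$ attain $M=\max_{\tilde E'\in\mathcal P}\tilde E'\sigma$. Let $\tilde E_0$ be $\tilde E$ reweighted by $f^j$, where $j$ is chosen below.

For $A\subseteq[b]$, let $y$ take the blocks in $A$ from a second copy $x'$ of the variables, and the other blocks from $x$. Put $\tilde E^Aq=(\tilde E_0\otimes\tilde E_1)[q(y)]$. Kronecker products preserve positive semidefiniteness, so $\tilde E^A\in\mathcal P$.

The function $A\mapsto\tilde E^A\sigma$ is nonnegative and has degree at most $2k$ in the incidence vector of $A$. It equals $M$ at $A=[b]$. By Lemma 2, some $A$ with $|A|\le2k$ has
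$$\tilde E^A\sigma\ge M/\Gamma,\qquad\text{where }\Gamma=(3b/k)^{2k}.$$

The terms $f_i$ touched by these blocks have total weight at most $4k\delta=\varepsilon/4$. Both $f_i(y)$ and $1-f_i(x)$ are squares of polynomials of degree at most $r$. Hence $f(y)-f(x)+\varepsilon/4\in\Sigma_r$. With $a=\nu-\varepsilon/2$, this gives
$$\tilde E^A[(f-\tau)\sigma]\ge\tfrac\varepsilon4\,\tilde E^A\sigma+(\tilde E_0\otimes\tilde E_1)[(f(x)-a)\sigma(y)].$$

By Lemma 1(3), the last term is at least $-a^{j+1}\nu^{-j}(\tilde E\otimes\tilde E_1)[\sigma(y)]$. The functional $q\mapsto(\tilde E\otimes\tilde E_1)[q(y)]$ also lies in $\mathcal P$, so its value on $\sigma$ is at most $M$. Since $\nu\le1$, we conclude that
$$\tilde E^A[(f-\tau)\sigma]\ge M\Big(\frac\varepsilon{4\Gamma}-(1-\varepsilon/2)^j\Big).$$
For $j=\lceil(2/\varepsilon)\ln(4\Gamma/\varepsilon)\rceil$ this contradicts (8). The order used is at most $r/\delta+r(j+1)+k+r$. □

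**Remark 1.** In dual form, Theorem 5 removes the denominators from the rational sum-of-squares certificates studied in [3]. Suppose $(\tau-f)\sigma_1=1+\sigma_0$ on the cube, with $\sigma_1\in\Sigma_k$ and $\sigma_0\in\Sigma_{k+r}$. Then $\tau+\varepsilon-f\in\Sigma_K$. The bound on $K$ depends neither on $n$ nor on the size of the coefficients of $\sigma_0$ and $\sigma_1$.

## 6 Concluding remarks

For a black box of constant level and a fixed approximation error, we have found three regimes. Verifying an objective bound is worth a constant number of levels for Boolean Max-CSP of fixed arity (Theorem 5). In the worst case it is worth $\Theta(\log n)$ levels for stable set (Theorems 1 and 2), and linearly many levels for general 0/1 programs (Example 1).

Several questions remain. We have not shown that the factor $k$ in the exponent of Theorem 1 is necessary, and we have not optimized the dependence on $t$ in Theorem 3. Our simulations do not cover Gomory–Chvátal or split cuts as the black box. Finally, planting uses the fact that conflicts are pairwise, and we do not know to which regime general monotone polytopes belong.
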